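# How Gaussian Can Nonlinear Stochastic Approximation Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaled iterates of stochastic approximation (SA) with step-size $\alpha$ lie within order $\sqrt\alpha$ of a Gaussian in Wasserstein-1 distance. Haque, Wang, Zhang and Maguluri ask whether noise sharing $n+1$ moments with a Gaussian improves this to $\alpha^{n/2}$. We determine limits to such improvements for smooth nonlinear drifts and additive noise, allowing the Gaussian to have any mean and covariance. In dimension one, if the second or third derivative of the drift at the root is nonzero, the error is $\Omega(\alpha^3)$ for **every** noise distribution of finite nonzero variance. An instance of stochastic gradient descent with four-point noise attains this bound. We also find the optimal exponent for every other order of nonlinearity. In dimension at most three, the proposed rates hold for all $n$ exactly when the Taylor series of the drift is linear. In every dimension from four on, they hold for an analytic nonlinear drift, whose iterates under Gaussian noise are exactly Gaussian for every step-size schedule.

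The proofs use a power series that measures how one SA step changes a Gaussian. Its lowest-order term gives the exact order of the best Gaussian approximation.

## 1 Introduction

Stochastic approximation [RM51] locates the root of a map $F:\mathbb R^d\to\mathbb R^d$ from noisy evaluations. Placing the root at the origin, we consider

$$x_{k+1}=x_k+\alpha_k\big(F(x_k)+b_k\big),\tag{1}$$

where $\alpha_k$ is the step-size and the $b_k$ are i.i.d. and centered.

Haque, Wang, Zhang and Maguluri [HWZM26] compare $y_k=x_k/\sqrt{\alpha_k}$ with a recursively defined Gaussian. For smooth $F$ they bound the Wasserstein-1 error by $\tilde{\mathcal O}(\sqrt{\alpha_k})$, and they give a linear example with skewed noise whose error is $\Omega(\sqrt{\alpha_k})$. They then ask whether matching $n+1$ Gaussian moments gives $\mathcal O(\alpha_k^{n/2})$. Their simulations of linear SA support this for $n=2$.

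A nonlinear drift generally biases the iterates [DDB20], which limits the accuracy of a centered Gaussian. That obstruction disappears once we may shift the Gaussian. We therefore ask:

> *If both the noise law and the approximating Gaussian may be chosen freely, how close to Gaussian can nonlinear SA be?*

### 1.1 Cramér's Theorem and Normality of Stochastic Approximation

Cramér's theorem [Cra36] says that a sum of two independent random vectors is Gaussian only if both are. An exactly Gaussian stationary law for (1) thus requires Gaussian noise, and it requires $x\mapsto x+\alpha F(x)$ to carry one Gaussian to another.

This leaves two possibilities. Non-Gaussian noise might cancel the effect of the nonlinearity to high order in $\alpha$. Alternatively, a single nonlinear $F$ might preserve normality for all $\alpha$ at once. We find how far the cancellation can go in dimension one, and in which dimensions the second possibility occurs.

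### 1.2 Main Contributions

**A sharp lower bound for all noise laws:** For a scalar drift with $F''(0)\ne0$ or $F'''(0)\ne0$, no noise gives error $o(\alpha^3)$. We construct instances with error $\Theta(\alpha^3)$.

**A threshold in the dimension:** For gradient drifts, and for all drifts when $d\le3$, the moment-matching rates hold at every order only if the Taylor series of $F$ is linear. A construction with quaternions shows that this fails for every $d\ge4$.

**The exact exponent of each instance:** In any dimension, the best Gaussian error is either $\Theta(\alpha^\theta)$ for an explicitly determined $\theta\in\{\frac12,1,\frac32,\dots\}$, or smaller than every power of $\alpha$.

## 2 Related Literature

**Rates of normality for SA:** Gaussian limits for constant step-sizes are studied in [Pfl86, CMM22], and quantitative bounds appear in [HWZM26, W+26, KS26]. Seo [Seo26] and Zhang and Xie [ZX26] obtain the stationary rate $\mathcal O(\sqrt\alpha)$ without logarithms, even for Markovian noise. The lower bounds in [HWZM26, Seo26], and the bound for symmetric heavy-tailed noise in [LW26], concern particular linear recursions and prescribed Gaussians. They establish worst-case sharpness. Ours apply to every instance in a class and to every Gaussian.

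**Moment matching and expansions:** Matching moments accelerates the central limit theorem for independent sums [Bob18, Fat21]. Step-size expansions of stationary averages appear in [TT90, DDB20]. The series in Section 6 is in the spirit of the order conditions for invariant measures in [AVZ14]. Its leading term is given by the large-deviation Hamiltonian of SA; see [AIMM24].

**Tools:** Seo [Seo26] starts the chain from a Gaussian to gain smoothness, and then uses contraction to reach stationarity. Our upper bound is a one-step, all-order version of this idea. Nonlinear maps preserving normality are a classical topic [KLR73], and it is folklore that radius-dependent rotations preserve isotropic Gaussians. Our example arranges for all the maps $I+\alpha F$ to be scaled rotations of this kind.

## 3 Problem Setup

We write $d_{\mathcal W}$ for the Wasserstein-1 distance, $Z$ for a standard Gaussian vector, and $\|x\|_V^2=x^TVx$. The initial point $x_0$ is deterministic. Constants may depend on the instance.

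**Assumption 3.1.** The drift $F$ is $C^\infty$, $F(0)=0$, and its derivatives of each positive order are bounded. For some $V\succ0$ and $\gamma>0$,
$$(x-x')^TV\big(F(x)-F(x')\big)\le-\gamma\|x-x'\|_V^2\qquad\text{for all }x,x'.$$

**Assumption 3.2.** The $b_k$ are i.i.d. copies of a centered vector $b$ with covariance $\Sigma_b\succ0$ and finite moments of all orders.

**Remark.** These imply the drift and noise assumptions of [HWZM26]. The Jacobian $J=\nabla F(0)$ is Hurwitz, and we let $\Sigma\succ0$ solve $J\Sigma+\Sigma J^T+\Sigma_b=0$.

Unless stated otherwise, $\alpha_k=\alpha$ is constant. With $h=\sqrt\alpha$,
$$y_{k+1}=T_h(y_k)+hb_k,\qquad T_h(y)=y+hF(hy).$$
For small $\alpha$, the map $T_h$ contracts $\|\cdot\|_V$ by the factor $1-\gamma\alpha/2$. Hence the transition operator $P$ has a unique stationary law $\pi_\alpha$, whose second moment is bounded uniformly in $\alpha$. This needs only finite noise variance. We study
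$$\mathcal E(\alpha)=\inf_{m\in\mathbb R^d,\ S\succeq0}d_{\mathcal W}\big(\pi_\alpha,\mathcal N(m,S)\big).$$

The *order of nonlinearity* $r\in\{2,3,\dots,\infty\}$ is the lowest degree in the Taylor series of $F(x)-Jx$ at zero.

## 4 Normality of Nonlinear Stochastic Approximation

### 4.1 The optimal accuracy in dimension one

**Theorem 4.1.** *Let $d=1$ and let $F$ satisfy Assumption 3.1.*

1. *If $r\in\{2,3\}$, then for every centered noise law with finite nonzero variance,*
$$\liminf_{\alpha\downarrow0}\ \alpha^{-3}\,\mathcal E(\alpha)>0.$$
2. *For each $r\in\{2,3\}$, there are such a drift and a noise law on four points with $\mathcal E(\alpha)=\Theta(\alpha^3)$.*
3. *If $4\le r<\infty$, then $\mathcal E(\alpha)=\Omega(\alpha^{(r-1)/2})$ for every noise satisfying Assumption 3.2. Gaussian noise attains this order.*

The proof is in Appendix A.3. The resulting exponents of $\alpha$ are:

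| Order of nonlinearity $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| With Gaussian noise | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 |
| Best over all instances | **3** | **3** | 3/2 | 2 | 5/2 | 3 | 7/2 |

The optimal exponent is not monotone in $r$. A drift with a quadratic term can produce iterates that are closer to Gaussian than those of any drift whose first nonlinear term has degree six.

For a concrete example, take $F(x)=-x+\frac1{27}x^3+\frac7{1620}x^5$ near zero. Gaussian noise gives error $\Theta(\alpha)$. The symmetric four-point noise with second, fourth and sixth moments $2,\frac{100}9,\frac{812}9$ gives error $\Theta(\alpha^3)$.

### 4.2 Moment matching and the dimension

Say that $(F,\Sigma_b)$ has the *moment-matching property* if the following holds for every $n\ge1$: each noise satisfying Assumption 3.2, whose moments through order $n+1$ are those of $\mathcal N(0,\Sigma_b)$, has $\mathcal E(\alpha)=\mathcal O(\alpha^{n/2})$. This is weaker than the proposal in [HWZM26], because the Gaussian is unrestricted.

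**Theorem 4.2.** *Consider drifts satisfying Assumption 3.1.*

1. *Suppose $d\le3$, or $F$ is a gradient field. Then $(F,\Sigma_b)$ has the moment-matching property if and only if $r=\infty$. For analytic $F$, this means that $F$ is linear.*
2. *For every $d\ge4$, there is an analytic drift for which $(F,I)$ has the moment-matching property, with $r=3$ if $d=4$ and $r=2$ if $d\ge5$. For this drift, with $x_0=0$ and $b\sim\mathcal N(0,I)$, every $x_k$ is exactly Gaussian under every deterministic step-size schedule.*

The proof is in Appendix A.4.

## 5 Applications

### 5.1 Stochastic Gradient Descent

**Corollary 5.1.** *Under Assumptions 3.1 and 3.2, let $n\le\infty$ be maximal such that $b$ has Gaussian moments through order $n+1$. Suppose $\min(n,r)<\infty$. Then*
$$\mathcal E(\alpha)=\mathcal O\big(\alpha^{\min(n,r-1)/2}\big).$$
*If $F$ is a gradient field and $n\ne r-1$, this order is exact.*

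In particular, suppose the objective has a nonzero third derivative at its minimizer. Then symmetric noise leaves the error at $\Theta(\sqrt\alpha)$ in every dimension, even after the mean and covariance are corrected.

### 5.2 Exact normality

**Corollary 5.2.** *There is an instance satisfying Assumptions 3.1 and 3.2, with analytic nonlinear drift and with $\pi_\alpha$ Gaussian along a sequence $\alpha\downarrow0$, if and only if $d\ge4$.*

### 5.3 Finite time and diminishing step-sizes

For constant step-size, contraction gives
$$d_{\mathcal W}(y_k,\pi_\alpha)\le Ce^{-\gamma\alpha k/2}\big(1+\|x_0\|/\sqrt\alpha\big).$$
Each polynomial rate above therefore holds for $y_k$ once $k\ge C'\alpha^{-1}\log(1/\alpha)$. The rates also carry over to slowly decreasing schedules.

**Proposition 5.3.** *Let $\alpha_k=\alpha/(k+K)^\xi$ with $\xi\in(0,1)$. Under Assumption 3.1, with centered noise of finite variance,*
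$$d_{\mathcal W}(y_k,\pi_{\alpha_k})=\mathcal O(k^{\xi-1}\log k).$$

Thus an upper or lower bound of order $\alpha^\theta$ transfers to $y_k$ whenever $\xi<1/(1+\theta)$. In particular, the bound $\Omega(\alpha_k^3)$ holds and is attained for every $\xi<1/4$.

## 6 The Defect Series and its Connection to SA

Let $\Lambda(p)=\log\mathbb Ee^{\langle p,b\rangle}$ be the formal cumulant series of the noise. Replacing $F$ by its Taylor series, define

$$\mathcal Q(p,\alpha;\mu,S)=e^{\Lambda(p)}\,\mathbb E\exp\big\langle p,F(\mu+Sp+\sqrt\alpha\,S^{1/2}Z)\big\rangle-1.\tag{2}$$

The expectation is taken term by term. This is a formal power series in $(p,\alpha,\mu)$ whose coefficients are polynomials in $S$. Write
$$\mathcal Q(hp,h^2;hm,S)=\sum_{l\ge2}h^lQ_l(p;m,S).$$
Each $Q_l$ is a polynomial. It has degree at most $l$ in $p$, vanishes at $p=0$, and involves noise moments of order at most $l$. The first is

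$$Q_2=\langle p,Jm\rangle+\tfrac12\big\langle p,(JS+SJ^T+\Sigma_b)p\big\rangle.\tag{3}$$

An *admissible pair* consists of formal series $\mu(\alpha)=\sum_{j\ge1}\mu_j\alpha^j$ and $S(\alpha)=\Sigma+\sum_{j\ge1}S_j\alpha^j$, with $S_j$ symmetric.

Exactly one admissible pair removes all terms of degree one and two in $p$ from (2). Indeed, the coefficient of $\alpha^j$ in those terms is
$$\langle p,J\mu_j\rangle+\langle p,JS_jp\rangle+\langle p,\nabla^2F(0)[\mu_j,\Sigma p]\rangle$$
plus an expression in earlier coefficients. Since $J$ is Hurwitz, we can solve uniquely for $\mu_j$ and then for $S_j$. We call this pair *canonical*, and the resulting series $\mathcal Q^*(p,\alpha)$ the *defect series*.

Give the monomial $p^\nu\alpha^j$ the *weight* $|\nu|+2j$.

**Theorem 6.1.** *Let Assumptions 3.1 and 3.2 hold, and let $w\ge3$ be an integer.*

1. *If some admissible pair leaves no monomial of weight less than $w$ in (2), then $\mathcal E(\alpha)=\mathcal O(\alpha^{w/2-1})$.*
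2. *If $\liminf_{\alpha\downarrow0}\alpha^{1-w/2}\mathcal E(\alpha)=0$, then $\mathcal Q^*$ has no monomial of weight at most $w$.*
3. *For $d=1$ and $w=8$, statement 2 needs only finite noise variance. Its hypothesis forces $\mathbb Eb^8<\infty$, and its conclusion holds with $\Lambda$ truncated after degree eight.*

Consequently, if $w^*$ is the lowest weight in $\mathcal Q^*$, then $\mathcal E(\alpha)=\Theta(\alpha^{w^*/2-1})$. If $\mathcal Q^*=0$, the error is smaller than every power of $\alpha$.

## 7 Proof Sketch

### 7.1 From one step to stationarity

One SA step turns a Gaussian into a law with a smooth density, even when the noise is discrete. The series (2) describes the relative change in its characteristic function. Contraction bounds the stationary error by this change divided by $\alpha$. Conversely, $Pf-f$ has Lipschitz constant $\mathcal O(\alpha)$ for Schwartz functions $f$, which gives the matching lower bound.

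### 7.2 Why the exponent is three

The $\alpha^0$ term of the defect determines the noise cumulants from the drift. The $\alpha^1$ term imposes a differential equation on $F'$ with two free parameters. An error $o(\alpha^3)$ requires two more equations from the $\alpha^2$ term.

Up to reflection, three nonlinear solutions remain. Each prescribes moments under which some polynomial has negative mean square, so no noise law realizes them. An error $\mathcal O(\alpha^3)$ needs one equation and one moment fewer, and suitable noise laws then exist.

### 7.3 Why the dimension is four

With Gaussian noise, a vanishing defect forces $\nabla F$ to have constant eigenvalues. What remains is a quadratic identity that is rational in $\alpha$. In dimension three, $J$ has a real eigenvalue $\lambda$. Examining the identity at $\alpha=-1/\lambda$ confines the nonlinearity to a plane, where it must vanish.

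In dimension four, orthogonal complex structures come in continuous families. Letting the structure vary with the radius produces the example.

## 8 Conclusion and Future Work

For scalar SA with a quadratic or cubic nonlinearity and additive noise, the rate $\sqrt\alpha$ can improve to $\alpha^3$ and no further. Moment matching at all orders is compatible with a nonlinear Taylor series exactly in dimensions four and higher. The following questions are not settled here.

1. **Non-Gaussian noise in higher dimensions:** What is the largest exponent for SGD with $r=2$ when $d\ge2$?
2. **Other schedules and noise models:** The $\alpha_k^3$ bound is proved for additive noise and $\xi<1/4$. Faster schedules and state-dependent noise add terms to the defect equations.
3. **Curvature in dimension four:** Can Theorem 4.2(2) hold with $d=4$ and $r=2$?

## Appendix A: Proof of the Main Results

### A.1 Proof of Theorem 6.1

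For $Y\sim\mathcal N(m,S)$, put
$$\Phi(t)=\mathbb Ee^{i\langle t,Y\rangle},\qquad \Phi_h(t)=\mathbb Ee^{i\langle t,T_hY\rangle},\qquad \rho_h(t)=\Phi_h(t)\,\mathbb Ee^{ih\langle t,b\rangle}-\Phi(t).$$

**Lemma A.1.** *If $\mathbb E\|b\|^w<\infty$, then, uniformly for bounded $(t,m,S)$,*
$$\rho_h(t)=\Phi(t)\sum_{l=2}^wh^lQ_l(it;m,S)+o(h^w).$$

*Proof.* Expand $e^{ih\langle t,F(hY)\rangle}$ in $h$ through order $w$. The coefficients are polynomials in $Y$, and the remainder is at most $|h|^{w+1}$ times a polynomial in $\|Y\|$. For every polynomial $q$,
$$\mathbb E\big[e^{i\langle t,Y\rangle}q(Y)\big]=\Phi(t)\,\mathbb Eq(m+iSt+S^{1/2}Z).$$
Apply this to each coefficient and multiply by the Taylor expansion of $\mathbb Ee^{ih\langle t,b\rangle}$. The result is (2) with $p=iht$ and $\mu=hm$. ∎

Given an admissible pair, truncate both series after degree $w$ in $\alpha$. Set $m_h=\mu(h^2)/h$ and $S_h=S(h^2)$. These are polynomials in $h$.

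**Statement 1.** Let $\nu_h=\mathcal N(m_h,S_h)$ have density $\varphi_h$. For $|h|\le h_0$ small, $\nabla T_h=I+h^2\nabla F(h\,\cdot)$ is within $1/2$ of the identity. So $T_h$ is a diffeomorphism with $\frac23\|y\|\le\|T_h^{-1}y\|\le2\|y\|$. All derivatives of $T_h^{-1}y$ in $(h,y)$ grow at most polynomially in $y$.

By change of variables, each derivative in $(h,y)$ of the density $f_h$ of $T_hY$ is bounded by $Ce^{-c\|y\|^2}$. The signed measure $\nu_hP-\nu_h$ has density
$$u_h(y)=\mathbb Ef_h(y-hb)-\varphi_h(y).$$
Since $b$ has all moments,
$$\sup_{|h|\le h_0}\int(1+\|y\|)\,|\partial_h^lu_h(y)|\,dy<\infty\qquad\text{for every }l.$$
Thus $u_h$ has a Taylor expansion at $h=0$, with remainder $\mathcal O(h^w)$, in $L^1((1+\|y\|)dy)$.

Its Fourier transform is $\rho_h$, which is pointwise $\mathcal O(h^w)$ by Lemma A.1 and the hypothesis. The Taylor coefficients of order below $w$ therefore vanish, and
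$$d_{\mathcal W}(\nu_hP,\nu_h)\le\int\|y\|\,|u_h(y)|\,dy=\mathcal O(h^w).$$
For the Wasserstein-1 distance $d_V$ built on $\|\cdot\|_V$,
$$d_V(\nu_h,\pi_\alpha)\le d_V(\nu_h,\nu_hP)+(1-\gamma\alpha/2)\,d_V(\nu_h,\pi_\alpha).$$
Hence $d_{\mathcal W}(\nu_h,\pi_\alpha)=\mathcal O(h^{w-2})$.

**Statement 2.** Work along a sequence $h\downarrow0$ on which $\nu'_h=\mathcal N(m'_h,S'_h)$ satisfies $d_{\mathcal W}(\nu'_h,\pi_\alpha)=o(h^{w-2})$. The parameters $(m'_h,S'_h)$ are bounded, because the first moments of $\pi_\alpha$ are. Below, $\Phi,\Phi_h,\rho_h$ refer to $\nu'_h$.

For a Schwartz function $f$,
$$\nabla(Pf)(y)=\nabla T_h(y)^T\,\mathbb E\nabla f(T_hy+hb)=\nabla f(T_hy)+\mathcal O(h^2)=\nabla f(y)+\mathcal O(h^2),$$
uniformly in $y$. The second equality uses $\mathbb Eb=0$ and finite variance. The third uses $\|T_hy-y\|\le Ch^2\|y\|$ and the decay of $\nabla^2f$. The constants depend on finitely many Schwartz seminorms of $f$.

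Since $\int(Pf-f)\,d\pi_\alpha=0$, we get $\int(Pf-f)\,d\nu'_h=o(h^w)$. Taking $f(y)=\int\psi(t)e^{i\langle t,y\rangle}dt$ yields

$$\int\psi(t)\rho_h(t)\,dt=o(h^w),\tag{4}$$

uniformly over $\psi$ with a fixed compact support and fixed bounds on each derivative.

Define $\Pi_h(m,S)=\sum_{l=2}^wh^{l-2}Q_l(\,\cdot\,;m,S)$, a polynomial in $p$ of degree at most $w$. Apply (4) to $\psi/\Phi$ and use Lemma A.1. Finitely many test functions $\psi$ recover all coefficients of such a polynomial, so
$$\Pi_h(m'_h,S'_h)=o(h^{w-2}).$$
The truncated canonical pair satisfies
$$h^2\,\Pi_h(m_h,S_h)(p)\equiv\mathcal Q^*(hp,h^2)\pmod{h^{w+1}}.\tag{5}$$
Thus the part of $\Pi_h$ of degrees one and two in $p$ is $o(h^{w-2})$ at both pairs.

By (3), on bounded sets this part is an invertible affine function of $(m,S)$ plus a function with Lipschitz constant $\mathcal O(h)$. The two pairs therefore differ by $o(h^{w-2})$. The whole map $\Pi_h$ is uniformly Lipschitz on bounded sets, so $\Pi_h(m_h,S_h)=o(h^{w-2})$. Now (5) gives the claim.

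**Statement 3.** The proof of (4) used only finite variance, and the rest used only $\mathbb E\|b\|^w<\infty$. It remains to deduce $\mathbb Eb^8<\infty$ from (4).

For small $h$ and bounded $(t,m,S)$, the ratio $\Phi/\Phi_h$ is smooth in $(h,t)$, with uniform bounds on each derivative. By the computation in Lemma A.1, its Taylor coefficient of $h^l$, at fixed $(m,S)$, is a polynomial in $t$ of degree at most $l$. Hence $\partial_t^8(\Phi/\Phi_h)=\mathcal O(h^8)$.

Choose $\chi\in C_c^\infty(\mathbb R)$ such that $\hat\chi(u)=\int\chi(t)e^{itu}dt$ is nonnegative and $\hat\chi(0)=1$. Use (4) with $\psi=\chi^{(8)}/\Phi_h$, and integrate by parts:
$$h^8\,\mathbb E\big[b^8\hat\chi(hb)\big]=\int\chi\,\partial_t^8(\Phi/\Phi_h)\,dt+o(h^8)=\mathcal O(h^8).$$
Fatou's lemma gives $\mathbb Eb^8<\infty$. ∎

### A.2 Proof of Corollary 5.1

For the drift $Jx$ and Gaussian noise, $\pi_\alpha=\mathcal N(0,S^{\rm lin}(\alpha))$, where $S^{\rm lin}$ solves

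$$S=(I+\alpha J)S(I+\alpha J)^T+\alpha\Sigma_b.\tag{6}$$

After cancelling $S$ and dividing by $\alpha$, this linear system is nonsingular at $\alpha=0$. So $S^{\rm lin}$ is a rational function with $S^{\rm lin}(0)=\Sigma$. By Lemma A.1, the pair $(0,S^{\rm lin})$ makes (2) vanish for this model.

Restoring the actual $F$ and $\Lambda$ changes only terms of weight at least $\min(r+1,n+2)$. Theorem 6.1(1) gives the upper bound. If $n=r=\infty$, it gives every power of $\alpha$.

For the lower bound, note that
$$\log\big(1+\mathcal Q^*(p,0)\big)=\Lambda(p)+\langle p,F(\Sigma p)\rangle.$$
The quadratic terms cancel. The next nonzero term of $\Lambda$ has degree $n+2$.

If $r<\infty$, write the degree-$r$ part of $F$ as $\nabla U$, with $U\ne0$ homogeneous. Then $\langle\Sigma^{-1}x,\nabla U(x)\rangle\not\equiv0$. Otherwise $U$ would be constant along the curves $e^{-t\Sigma^{-1}}x\to0$, and hence zero. So the drift contributes a nonzero term of degree $r+1$.

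When $n\ne r-1$, these two terms have different degrees and cannot cancel. Theorem 6.1(2) applies. ∎

### A.3 Proof of Theorem 4.1

Suppose $F'(0)=-\lambda$. Replace $x,\alpha,F,b$ by $cx$, $\lambda\alpha$, $cF(\cdot/c)/\lambda$ and $cb/\lambda$. This changes only constants, and for suitable $c$ it gives $F'(0)=-1$, $\mathbb Eb^2=2$ and $\Sigma=1$. Write
$$G(p)=F'(p)=-1+g_1p+g_2p^2+\cdots.$$

#### A.3.1 The first three terms of the defect

For the canonical pair, use the formal variable $v=\alpha S(\alpha)=\alpha+\cdots$, also of weight two. Write
$$\mu+Sp=p+\tfrac v2L(p)+v^2\ell(p)+\cdots,\qquad L(p)=A+Bp,$$
where $\ell$ is affine, and
$$\log(1+\mathcal Q^*)=\sum_{j\ge0}v^jE_j(p).$$
Neither the logarithm nor the change of variable alters the lowest weight. Every $E_j$ is $\mathcal O(p^3)$, because the pair is canonical.

The series $U=\log\mathbb Ee^{f(x+\sqrt vZ)}$ satisfies $\partial_vU=\frac12(U''+U'^2)$, where primes denote derivatives in $x$. Therefore
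$$U=f+\tfrac v2\big(f''+f'^2\big)+\tfrac{v^2}8\big(f''''+2f''^2+4f'f'''+4f'^2f''\big)+\cdots.$$
Take $f=pF$ and substitute $x=\mu+Sp$. With
$$D=G'+LG+pG^2,\qquad W=L+2pG,$$
we obtain
$$E_0=\Lambda+pF,\qquad E_1=\tfrac p2D,\qquad E_2=\tfrac p8\big(8\ell G+G'''+2WG''+W^2G'+2pG'^2\big).$$
The definitions of $D$ and $W$ give
$$\begin{aligned}
D'&=G''+WG'+G(B+G),\\
D''&=G'''+WG''+2pG'^2+(2B+4G)G',\\
WG&=2D-2G'-LG.
\end{aligned}$$
Substituting these,

$$E_2=\tfrac p8\big(GH+D''+WD'-2(B+G)D\big),\qquad H=8\ell+BL+LG-2G'.\tag{7}$$

Since $D=\mathcal O(p^2)$,

$$A=g_1,\qquad B=1+A^2+2g_2.\tag{8}$$

Let $D_j$ and $H_j$ denote the coefficients of $p^j$. Those we need are
$$\begin{aligned}
D_2&=3g_3+Ag_2+(B-2)A, & H_2&=Ag_2+BA-6g_3,\\
D_3&=4g_4+Ag_3+(B-2)g_2+A^2, & H_3&=Ag_3+Bg_2-8g_4,\\
D_4&=5g_5+Ag_4+(B-2)g_3+2Ag_2,\\
D_5&=6g_6+Ag_5+(B-2)g_4+2Ag_3+g_2^2.
\end{aligned}$$
For $j\ge3$, the coefficient of $p^j$ in $E_0$ vanishes exactly when the $j$th noise cumulant is

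$$\kappa_j=-\frac{j!}{j-1}\,g_{j-2}.\tag{9}$$

As $\kappa_1=0$ and $\kappa_2=2$, the moments $M_j=\mathbb Eb^j$ satisfy

$$\begin{aligned}
M_3&=\kappa_3,\qquad M_4=\kappa_4+12,\qquad M_5=\kappa_5+20\kappa_3,\\
M_6&=\kappa_6+30\kappa_4+10\kappa_3^2+120,\\
M_7&=\kappa_7+42\kappa_5+35\kappa_4\kappa_3+420\kappa_3,\\
M_8&=\kappa_8+56\kappa_6+56\kappa_5\kappa_3+35\kappa_4^2+840\kappa_4+560\kappa_3^2+1680.
\end{aligned}\tag{10}$$

#### A.3.2 The lower bound

Suppose statement 1 fails. By Theorem 6.1(3), $M_8<\infty$ and the defect has no term of weight at most eight. Thus
$$E_0=\mathcal O(p^9),\qquad E_1=\mathcal O(p^7),\qquad E_2=\mathcal O(p^5).$$
So (9) holds for $3\le j\le8$, and $D_2=\dots=D_5=0$. By (7), also $H_2=H_3=0$.

The equations $D_2-H_2=0$ and $D_3-H_3=0$ read
$$9g_3=2A,\qquad 12g_4=2g_2-A^2.$$
Substituting into $H_2=H_3=0$ gives

$$A\big(g_2+B-\tfrac43\big)=0,\qquad \tfrac89A^2+g_2\big(B-\tfrac43\big)=0.\tag{11}$$

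**Case $r=3$.** Here $A=0\ne g_2$, so $B=4/3$. Successively,
$$g_2=\tfrac16,\qquad g_3=0,\qquad g_4=\tfrac1{36},\qquad g_5=0,\qquad g_6=-\tfrac1{648}.$$
Hence $\kappa_4=-\frac43$, $\kappa_6=-4$, $\kappa_8=\frac{80}9$, and $\kappa_3=\kappa_5=\kappa_7=0$. By (10),
$$M_4=\tfrac{32}3,\qquad M_6=76,\qquad M_8=\tfrac{3664}9.$$
Then $M_4M_8<4343<5776=M_6^2$, contradicting the Cauchy–Schwarz inequality.

**Case $r=2$.** By reflection, assume $A>0$, and put $a=A^2$. Equations (8) and (11) give $g_2=(1-3a)/9$, $B=\frac43-g_2$ and $g_2^2=8a/9$. Therefore

$$9a^2-78a+1=0.\tag{12}$$

One root exceeds $8$, and the other lies in $(0.0128,0.013)$. Solving $D_4=D_5=0$ and reducing by (12),
$$g_3=\frac{2A}9,\qquad g_4=\frac{2-15a}{108},\qquad g_5=-\frac{A(22-237a)}{1620},\qquad g_6=\frac{124-11181a}{29160}.$$
By (9),
$$\begin{aligned}
\kappa_3&=-3A, & \kappa_4&=-\tfrac89(1-3a), & \kappa_5&=-\tfrac{20}3A,\\
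\kappa_6&=20a-\tfrac83, & \kappa_7&=\tfrac{14}{27}A(22-237a), & \kappa_8&=\tfrac{16}{81}(11181a-124).
\end{aligned}$$
Using (10) and $\kappa_4^2=512a/9$,
$$\begin{aligned}
M_3&=-3A, & M_4&=\tfrac{100}9+\tfrac83a, & M_5&=-\tfrac{200}3A,\\
M_6&=\tfrac{272}3+190a, & M_7&=-A\big(\tfrac{38752}{27}+\tfrac{3626}9a\big), & M_8&=\tfrac{61520}{81}+\tfrac{370432}{27}a.
\end{aligned}$$

For the larger root,
$$\mathbb E\big(b^2+\tfrac32Ab-2\big)^2=\tfrac{64}9-\tfrac{11}6a<0,$$
which is impossible.

For the smaller root, $A>0.113$ and $A^2<0.013$. Then
$$\begin{aligned}
\mathbb E\big(b^4+2b^3-8b^2-9b+6\big)^2
&=M_8+4M_7-12M_6-50M_5+40M_4+168M_3+6\\
&=\tfrac{9878}{81}-\tfrac{78616}{27}A+\tfrac{311752}{27}A^2-\tfrac{14504}9A^3\\
&<122-2911(0.113)+11547(0.013)<-56.
\end{aligned}$$
This is also impossible, and statement 1 follows.

#### A.3.3 The matching construction

For a real parameter $A$, set
$$g_1=A,\qquad g_2=\frac{1-3A^2}9,\qquad B=\frac43-g_2.$$
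These values satisfy (8). Define $g_3,g_4,g_5$ by $D_2=D_3=D_4=0$. Then $g_3=2A/9$, so $H_2=0$.

Let $\chi\in C_c^\infty(\mathbb R)$ equal one near zero, and take
$$F(x)=-x+\chi(x/\varepsilon)\sum_{j=1}^5\frac{g_jx^{j+1}}{j+1}.$$
Since $\sup|F'+1|=\mathcal O(\varepsilon)$, Assumption 3.1 holds for small fixed $\varepsilon$. The drift is the negative derivative of a smooth strongly convex function.

Define $\kappa_3,\dots,\kappa_7$ by (9) and $M_3,\dots,M_7$ by (10), with $M_0=1$, $M_1=0$, $M_2=2$. At $A=0$ we have $g_2=\frac19$, $g_4=\frac7{324}$ and $g_3=g_5=0$. The Hankel matrix $(M_{i+j})_{0\le i,j\le3}$ then splits into the blocks
$$\begin{pmatrix}1&2\\2&100/9\end{pmatrix},\qquad\begin{pmatrix}2&100/9\\100/9&812/9\end{pmatrix}.$$
Their determinants are $64/9$ and $4616/81$. The Hankel matrix is therefore positive definite for all small $|A|$.

We use the classical Gauss quadrature theorem (see [CF91]): if $M_0=1$ and this matrix is positive definite, then, for any $M_7$, some probability law on four points has moments $M_0,\dots,M_7$. Let $b$ have this law.

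Now $E_0=\mathcal O(p^8)$, and $D=\mathcal O(p^5)$ gives $E_1=\mathcal O(p^6)$. Since $E_2=\mathcal O(p^3)$, equation (7) gives $H=\mathcal O(p^2)$. Together with $H_2=0$, this yields $E_2=\mathcal O(p^4)$. Terms of $v^jE_j$ with $j\ge3$ have weight at least nine.

So all weights are at least eight, and Theorem 6.1(1) gives $\mathcal E(\alpha)=\mathcal O(\alpha^3)$. Small $A\ne0$ gives $r=2$, and $A=0$ gives $r=3$. With statement 1, this proves statement 2.

#### A.3.4 Higher orders of nonlinearity

If $4\le r<\infty$, then $g_1=\dots=g_{r-2}=0\ne g_{r-1}$. By (8), $L=p$, so
$$D=G'+pG(1+G)=(r-1)g_{r-1}p^{r-2}+\cdots$$
whatever the noise. Thus $vE_1$ contains a term of weight $r+1$, and Theorem 6.1(2) gives the lower bound. Corollary 5.1 gives the upper bound for Gaussian noise. ∎

### A.4 Proof of Theorem 4.2 and Corollary 5.2

#### A.4.1 Rigidity for $d\le3$

Appendix A.2 proves that $r=\infty$ is sufficient, and that it is necessary for gradient fields. This includes $d=1$.

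Let $d\in\{2,3\}$ and assume the moment-matching property. Take Gaussian noise. Then $\mathcal Q^*=0$ by Theorem 6.1(2). Let $(\mu,S)$ be the canonical pair, and put $\tilde S=S-\alpha\Sigma_b$. We show that the formal series $R(x)=F(x)-Jx$ is zero.

**Step 1: a density identity.** Fix $w$ and use the notation from the proof of Theorem 6.1(1). Let $\tilde\varphi_h$ be the density of $\mathcal N(m_h,S_h-h^2\Sigma_b)$. The Fourier transform of $f_h-\tilde\varphi_h$ is
$$e^{h^2t^T\Sigma_bt/2}\rho_h(t)=\mathcal O(h^w).$$
As before, the Taylor coefficients of order below $w$ vanish. So $f_h-\tilde\varphi_h=\mathcal O(h^w)$ uniformly in $y$.

Evaluate at $T_hy$, use $f_h(T_hy)=\varphi_h(y)/\det\nabla T_h(y)$, and take logarithms. Multiply by $2\alpha$ and put $x=hy$. Since $y$ and $w$ are arbitrary, we obtain an identity of formal series in $(x,\alpha)$:

$$2\alpha\log\det\big(I+\alpha\nabla F(x)\big)=\|x+\alpha F(x)-\mu\|^2_{\tilde S^{-1}}-\|x-\mu\|^2_{S^{-1}}+\alpha\log\frac{\det\tilde S}{\det S}.\tag{13}$$

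**Step 2: the eigenvalues of $\nabla F$ are constant.** Let $\mathcal V\subset\mathbb R[[x]]$ be the finite-dimensional space of polynomials of degree at most two in the coordinates of $x$ and $F(x)$. Comparing powers of $\alpha$ in (13) shows that $\operatorname{Tr}\big((\nabla F)^j\big)\in\mathcal V$ for all $j\ge0$.

The linear map
$$q\longmapsto\Big(\operatorname{Tr}\big((\nabla F)^jq(\nabla F)\big)\Big)_{0\le j<d}$$
from real polynomials to $\mathcal V^d$ therefore annihilates some $q\ne0$.

Let $\lambda_i$ be the distinct eigenvalues of $\nabla F$, with multiplicities $n_i$, in an algebraic closure of the fraction field of $\mathbb C[[x]]$. Then $\sum_in_i\lambda_i^jq(\lambda_i)=0$ for $0\le j<d$. The Vandermonde determinant forces $q(\lambda_i)=0$, so each $\lambda_i$ lies in $\mathbb C$. Hence the left side of (13) does not depend on $x$.

**Step 3: an identity rational in $\alpha$.** Differentiate (13) in $x$ and substitute $x=\mu(\alpha)$. This gives $F(\mu)=0$, and hence $\mu=0$ because $J$ is invertible. Subtracting the value of (13) at $x=0$ now gives
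$$\|x+\alpha F(x)\|^2_{\tilde S^{-1}}=\|x\|^2_{S^{-1}}.$$
The quadratic terms show that $\tilde S=(I+\alpha J)S(I+\alpha J)^T$. So $S$ is the rational solution of (6). With $u=(I+\alpha J)^{-1}R(x)$, the identity becomes

$$2x^TS^{-1}u+\alpha\,u^TS^{-1}u=0.\tag{14}$$

Each coefficient in $x$ is a rational function of $\alpha$. We may therefore expand (14) about any real value of $\alpha$. Both (6) and (14) are preserved by linear changes of coordinates.

**Step 4: for $d=3$, the series $R$ takes values in a plane.** Let $\lambda<0$ be the smallest real eigenvalue of $J$, and put $\alpha_*=-1/\lambda$.

*Claim: $S^{-1}$ is regular at $\alpha_*$, and its value there is positive definite on $\ker(I+\alpha_*J)$.*

If $I+\alpha_*J$ has spectral radius below one, summing the series in (6) gives $S(\alpha_*)\succ0$. This covers the case in which all eigenvalues of $J$ are real.

Otherwise $J$ has a nonreal pair $\zeta,\bar\zeta$ with $|1+\alpha_*\zeta|\ge1$. In suitable real coordinates,
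$$I+\alpha J=\begin{pmatrix}\sigma O&0\\0&1+\alpha\lambda\end{pmatrix},\qquad S=\begin{pmatrix}S_{11}&c\\c^T&s\end{pmatrix},$$
where $O$ is a plane rotation depending on $\alpha$, and $\sigma=|1+\alpha\zeta|$. The function $\sigma^2$ is strictly convex and equals one at zero, so $\sigma>1$ for $\alpha>\alpha_*$.

For $\alpha$ slightly above $\alpha_*$, equation (6) gives
$$S_{11}=-\alpha\sum_{l\ge1}\sigma^{-2l}(O^T)^l(\Sigma_b)_{11}O^l\preceq-c_0I,$$
where $(\Sigma_b)_{11}$ is the upper $2\times2$ block and $c_0>0$ is fixed. It also shows that, as $\alpha\downarrow\alpha_*$, the vector $c$ stays bounded and $s$ has a positive finite limit.

The Schur complement $s-c^TS_{11}^{-1}c$ is therefore bounded above and at least $s$. By block inversion, $S^{-1}$ stays bounded and its last diagonal entry stays above a positive constant. The kernel is the last coordinate axis, so the claim follows.

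Now suppose $u$ has a pole of order $j\ge1$ at $\alpha_*$, with leading coefficient $u_*(x)\ne0$. Then $(I+\alpha_*J)u_*=0$. The coefficient of $(\alpha-\alpha_*)^{-2j}$ in (14) is
$$\alpha_*\,u_*^TS^{-1}(\alpha_*)u_*.$$
This is nonzero, by the claim applied to the lowest homogeneous part of $u_*$. That contradicts (14).

So $u$ is regular at $\alpha_*$. Hence $R=(I+\alpha_*J)\,u|_{\alpha=\alpha_*}$ takes values in the range of a singular matrix.

**Step 5: a planar nonlinearity vanishes.** For $d=2$ or $3$, choose coordinates in which $\Sigma=I$ and $R$ takes values in the span of the first two axes. At $\alpha=0$, equation (14) reads $x_1R_1+x_2R_2=0$. Thus
$$(R_1,R_2)=f(x)\,(-x_2,x_1)$$
for a formal series $f$ with $f(0)=0$.

The coefficient of $\alpha$ in (14) has the form $\|R\|^2+x^TCR$ for a constant matrix $C$. Hence
$$f\cdot\big((x_1^2+x_2^2)f+q(x)\big)=0$$
for a quadratic form $q$. If $f\ne0$, then $(x_1^2+x_2^2)f=-q$. The left side is nonzero and has only terms of degree at least three, which is impossible. So $R=0$.

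#### A.4.2 The example for $d\ge4$

Write $x=(u,z)\in\mathbb H\times\mathbb R^{d-4}$, where $\mathbb H\cong\mathbb R^4$ denotes the quaternions. Interpret $z_1$ as zero when $d=4$. Define
$$\omega(x)=\frac{\varepsilon(1+z_1)}{\sqrt{1+\|x\|^2}},\qquad \mathbf q(x)=\mathbf i\cos\omega(x)+\mathbf j\sin\omega(x),\qquad F(x)=\big(-u+\mathbf q(x)u,\ -z\big).$$

The drift is analytic. Derivatives of $\omega$ of order $l$ are $\mathcal O(\varepsilon(1+\|x\|)^{-l})$, and multiplication by an imaginary quaternion is skew-symmetric. So $\nabla F$ equals $-I$ plus a skew-symmetric matrix plus $\mathcal O(\varepsilon)$, and all higher derivatives are bounded. Assumption 3.1 holds for small $\varepsilon>0$.

The leading term of $\omega(x)-\omega(0)$ is $-\varepsilon\|u\|^2/2$ for $d=4$ and $\varepsilon z_1$ for $d\ge5$. This gives $r=3$ and $r=2$, respectively.

For every $\alpha$,
$$x+\alpha F(x)=\big((1-\alpha+\alpha\mathbf q(x))u,\ (1-\alpha)z\big).$$
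The quaternion multiplying $u$ has modulus $\sigma_\alpha=\sqrt{(1-\alpha)^2+\alpha^2}$, independently of $x$.

Suppose $u$ is a centered isotropic Gaussian independent of $z$. Given $(\|u\|,z)$, the vector $u$ is uniform on a sphere and $\mathbf q(x)$ is constant. Therefore
$$x+\alpha F(x)\ \overset d=\ \big(\sigma_\alpha u,\ (1-\alpha)z\big).$$
Adding independent isotropic Gaussian noise keeps the two blocks independent and isotropic. By induction from $x_0=0$, each $x_k$ is Gaussian under any schedule. Its law equals that of the linearized recursion, in which $\mathbf q$ is frozen at $\mathbf q(0)$.

In particular, $\pi_\alpha=\mathcal N(0,S^{\rm lin}(\alpha))$. By Lemma A.1, the pair $(0,S^{\rm lin})$ makes (2) vanish. For any other noise with covariance $I$, the same pair gives
$$\mathcal Q=e^{\Lambda(p)-\|p\|^2/2}-1.$$
If $n+1$ moments match, all terms have weight at least $n+2$. Theorem 6.1(1) gives the moment-matching property. ∎

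#### A.4.3 Proof of Corollary 5.2

The example above covers $d\ge4$. Let $d\le3$, and suppose $\pi_\alpha$ is Gaussian along a sequence $\alpha\downarrow0$. Cramér's theorem makes $b$ Gaussian, and Theorem 6.1(2) gives $\mathcal Q^*=0$. Steps 1–5 show that the Taylor series of $F$ is linear. An analytic $F$ is therefore linear. ∎

### A.5 Proof of Proposition 5.3

For large $j$, contraction gives
$$\mathbb E\|x_{j+1}\|_V^2\le(1-\gamma\alpha_j/2)\,\mathbb E\|x_j\|_V^2+C\alpha_j^2.$$
Since $\alpha_j-\alpha_{j+1}=o(\alpha_j^2)$, induction yields $\mathbb E\|x_j\|^2=\mathcal O(\alpha_j)$.

Fix a large $k$. Put $\beta=\alpha_k$ and $N=\lceil4\log k/(\gamma\beta)\rceil=o(k)$. For $k-N\le j\le k$,
$$|\alpha_j-\beta|\le\delta:=C\,\frac{\log k}k.$$
From time $k-N$, run a stationary copy $x'_j$ of (1) with constant step-size $\beta$ and the same noise. Then
$$x_{j+1}-x'_{j+1}=\big[x_j+\beta F(x_j)-x'_j-\beta F(x'_j)\big]+(\alpha_j-\beta)\big(F(x_j)+b_j\big).$$

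Let $e_j=\mathbb E\|x_j-x'_j\|_V^2$. Centering of $b_j$, contraction and Young's inequality give
$$e_{j+1}\le(1-\gamma\beta/2)\,e_j+C\delta^2\big(1+\beta^{-1}\mathbb E\|x_j\|^2\big)\le(1-\gamma\beta/2)\,e_j+C'\delta^2.$$
As $e_{k-N}=\mathcal O(\beta)$, we obtain $e_k=\mathcal O(\beta k^{-2}+\delta^2/\beta)$. Finally,
$$d_{\mathcal W}(y_k,\pi_\beta)\le C\sqrt{e_k/\beta}=\mathcal O(k^{\xi-1}\log k).\qquad∎$$
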